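# Convergence and weak divergence of the forward-backward algorithm without uniform convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward-backward algorithm for an inverse strongly accretive operator and an m-accretive operator is known to converge weakly, under standard restrictions, in uniformly convex and $q$-uniformly smooth Banach spaces. We show that uniform convexity cannot be omitted. Weak convergence fails for 2-uniformly smooth, locally uniformly convex norms arbitrarily close to a Hilbert norm, even for the Mann iteration of a strict pseudocontraction. In contrast, for averaged forward steps and parameters bounded away from the degenerate values, the residuals of bounded error-free iterations are $O(n^{-1/2})$ in every Banach space. We also prove the demiclosedness principle for strictly pseudocontractive self-mappings of closed convex sets in every Banach space.

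*2020 Mathematics Subject Classification.* 47H06, 47H09, 47J25, 46B20.

*Key words and phrases.* Accretive operator, forward-backward splitting, asymptotic regularity, demiclosedness, uniform convexity.

## 1. Introduction

Zeros of a maximal monotone operator in a Hilbert space can be approximated by the proximal point algorithm [24]. For a sum of two operators, the forward-backward method [17, 21] treats one summand explicitly and the other through its resolvent. The corresponding problem in a Banach space $E$ is

$$\text{find } x\in C \text{ such that } 0\in (A+B)x, \tag{1.1}$$

where $C\subset E$ is closed and convex, $A:C\to E$ is accretive and $B$ is m-accretive. With $J_r=(I+rB)^{-1}$, the relaxed algorithm with errors is

$$y_n=J_{r_n}(x_n-r_nAx_n+e_n),\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)y_n. \tag{1.2}$$

Bin Dehaish, Qin, Latif and Bakodah [4] proved weak convergence of (1.2) when $A$ is inverse strongly accretive and $E$ is both uniformly convex and $q$-uniformly smooth; see also [1, 18, 22]. Their strong convergence theorem, for a viscosity version of (1.2), requires only the smoothness. This raises the question whether smoothness also suffices for (1.2) itself.

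Uniform convexity is used three times in [4]: to make the residuals vanish, to show that weak cluster points are zeros, and to show that there is only one weak cluster point. We decide which of these conclusions survive without it.

1. **The residuals vanish in every Banach space.** Suppose that $I-\rho A$ is nonexpansive, the steps stay in a compact subinterval of $(0,\rho)$ and $\sup\alpha_n<1$. Then bounded error-free iterations have residuals $O(n^{-1/2})$ (Theorem 3.1). If a zero exists and $E$ is reflexive, the iterates also $\Delta$-converge to a zero (Theorem 3.2).
2. **Weak cluster points need not be zeros**, even if $E$ is 2-uniformly smooth and locally uniformly convex (Theorem 3.4). For strictly pseudocontractive self-mappings, however, demiclosedness holds in every Banach space (Theorem 4.1).
3. **Weak cluster points need not be unique**, even for strict pseudocontractions. A single mapping defeats all nonsummable step sequences in the admissible range, for an open set of starting points (Theorems 3.4 and 4.2).

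Thus both weak convergence theorems of [4] become false without uniform convexity. We also obtain a converse: a $q$-uniformly smooth space $X$ is uniformly convex exactly when the weak convergence theorem holds in all spaces finitely representable in $L_2(X)$. We do not characterize the individual spaces in which it holds.

Asymptotic regularity in arbitrary Banach spaces is known for averaged mappings [13, 3, 7] and for firmly nonexpansive mappings [23]. These results do not cover their composition in (1.2). Our proof combines a two-index resolvent inequality in the manner of [9, 14] with the random walk approach of [3, 7]. A related inequality for forward-backward sequences appears in [8]. Our counterexamples use a trajectory through successive coordinate planes, as do the counterexamples to *strong* convergence in [10, 2, 12]. Here that trajectory drives an oscillation along an almost flat direction of the norm. Theorem 4.1 removes the geometric hypotheses from the demiclosedness principle of [20].

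Section 2 collects definitions and lemmas. Section 3 contains the convergence theorems and the counterexamples. Section 4 treats strict pseudocontractions.

## 2. Preliminaries

All spaces are real. For $q>1$, let

$$\mathfrak J_q(x)=\{j\in E^*:\langle x,j\rangle=\|x\|^q,\ \|j\|=\|x\|^{q-1}\}.$$

This mapping is the subdifferential of $\|\cdot\|^q/q$, so it is monotone.

The space $E$ is *$q$-uniformly smooth* if its modulus of smoothness is $O(t^q)$. It is *locally uniformly convex* if $\|z_n\|=\|z\|=1$ and $\|z_n+z\|\to2$ imply $z_n\to z$. It satisfies *Opial's condition* if $z_n\rightharpoonup z$ implies $\liminf\|z_n-z\|<\liminf\|z_n-y\|$ for all $y\ne z$. A space is *finitely representable* in $E$ if each of its finite-dimensional subspaces embeds in $E$ with distortion arbitrarily close to $1$.

Following Lim [15], a sequence $\{x_n\}\subset C$ is said to *$\Delta$-converge* to $p\in C$ if

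$$\limsup_{n\to\infty}\big(\|x_n-p\|-\|x_n-y\|\big)\le0,\quad\forall y\in C.$$

In a general Banach space such a limit need not be unique.

An operator $B$ is *accretive* if $\|x-y\|\le\|x-y+t(u-v)\|$ for all $u\in Bx$, $v\in By$ and $t>0$. Equivalently, $\langle u-v,j\rangle\ge0$ for some $j\in\mathfrak J_q(x-y)$. It is *m-accretive* if, in addition, $I+rB$ is onto for one, and hence every, $r>0$.

A mapping $A:C\to E$ is *$\alpha$-inverse strongly accretive* if for all $x,y\in C$ there is $j\in\mathfrak J_q(x-y)$ with

$$\langle Ax-Ay,j\rangle\ge\alpha\|Ax-Ay\|^q. \tag{2.1}$$

A mapping $T:C\to C$ is *$\kappa$-strictly pseudocontractive*, where $0<\kappa<1$, if $I-T$ is $\kappa$-inverse strongly accretive.

Our positive results on (1.2) use the following hypothesis.

**(H)** The set $C$ is closed and convex, $x_0\in C$, and $B$ is m-accretive with $D(B)\subset C$. The mapping $I-\rho A:C\to E$ is nonexpansive, and there are constants $\underline r,\overline r,\beta>0$ with

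$$\underline r\le r_n\le\overline r<\rho,\qquad 0\le\alpha_n\le1-\beta,\quad\forall n\ge0.$$

Under (H), for $0<r\le\rho$, the mappings $I-rA$ and $J_r(I-rA)$ are nonexpansive. The fixed points of the latter are the zeros of $A+B$.

**Lemma 2.1** ([25]). *The space $E$ is $q$-uniformly smooth if and only if there is a constant $K_q$ such that*

$$\|x+y\|^q\le\|x\|^q+q\langle y,\mathfrak J_q(x)\rangle+K_q\|y\|^q,\quad\forall x,y\in E.$$

Taking $x=0$ shows that $K_q\ge1$. In such a space, (2.1) gives

$$\|(I-rA)x-(I-rA)y\|^q\le\|x-y\|^q-r(q\alpha-K_qr^{q-1})\|Ax-Ay\|^q. \tag{2.2}$$

Hence the hypotheses of [4, Theorem 3.1] imply (H), with $\rho=(q\alpha/K_q)^{1/(q-1)}$, after finitely many terms are discarded.

**Lemma 2.2** ([4, Theorem 3.1]). *Let $E$ be uniformly convex and $q$-uniformly smooth, and let $A$ be $\alpha$-inverse strongly accretive. Assume (H) with $\rho=(q\alpha/K_q)^{1/(q-1)}$ and $\alpha_n>0$. If $A+B$ has a zero and $\sum\|e_n\|<\infty$, then (1.2) converges weakly to a zero.*

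We say that a $q$-uniformly smooth space has the *weak convergence property* if this conclusion holds in it for all such data.

**Lemma 2.3** ([19, Theorem 1.1]). *A nonexpansive self-mapping of a nonempty bounded closed convex subset of a reflexive Banach space has a fixed point.*

This result is from a recent preprint and is used only in Theorem 3.2(2). It is classical for uniformly smooth spaces and for reflexive spaces with Opial's condition; see [11].

**Lemma 2.4** ([5, Chapter II]). *Let $Q$ be maximal monotone in a Hilbert space, and put $Q_\mu=(I-(I+\mu Q)^{-1})/\mu$ for $\mu>0$. Then*

$$(Q_\mu x-Q_\mu y,x-y)\ge\mu|Q_\mu x-Q_\mu y|^2,$$

*and $|Q_\mu x|\le|v|$ whenever $v\in Qx$.*

We write $\operatorname{Var}$ for total variation on $[0,\infty)$.

**Lemma 2.5.** *Let $A:C\to E$ be continuous and let $h_n\in[0,2]$. Suppose that each $I-h_nA$ is a nonexpansive self-mapping of $C$. Put $z_{n+1}=z_n-h_nAz_n$, with $z_0\in C$, and $t_n=\sum_{i<n}h_i$. If $\gamma:[0,\infty)\to C$ is continuous and piecewise $C^1$, then for $t\in[t_n,t_{n+1}]$,*

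$$\|z_n-\gamma(t)\|\le\|z_0-\gamma(0)\|+\int_0^\infty\|\dot\gamma+A\gamma\|+2\operatorname{Var}(A\circ\gamma)+2\sup\|\dot\gamma\|.$$

*Proof.* Nonexpansiveness gives

$$\|z_{i+1}-\gamma(t_{i+1})\|\le\|z_i-\gamma(t_i)\|+\int_{t_i}^{t_{i+1}}\|\dot\gamma(t)+A\gamma(t_i)\|\,dt.$$

Replacing $A\gamma(t_i)$ by $A\gamma(t)$ changes the integral by at most twice the variation of $A\circ\gamma$ on $[t_i,t_{i+1}]$. Sum over $i<n$ and use $|t-t_n|\le2$. □

## 3. Main results

We begin with the conclusion that needs no geometry.

**Theorem 3.1.** *Let $E$ be any Banach space and assume (H). Suppose that the set of all $x_n$ and $y_n$ generated by (1.2) has finite diameter $d$. There is a constant $M$, depending only on $\underline r,\overline r,\rho,\beta$, such that*

$$\|x_n-y_n\|\le\frac{Md}{\sqrt k}+2k\max_{n-k\le i\le n}\|e_i\|,\quad 1\le k\le n. \tag{3.1}$$

*Moreover,*

$$\operatorname{dist}\big(0,(A+B)y_n\big)\le\frac{\|x_n-y_n\|+\|e_n\|}{\underline r}. \tag{3.2}$$

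*Both left-hand sides tend to zero if $e_n\to0$. They are $O(n^{-1/2})$ if all $e_n=0$.*

*Proof.* The vector

$$v_n=\frac{(I-r_nA)x_n-(I-r_nA)y_n+e_n}{r_n} \tag{3.3}$$

belongs to $(A+B)y_n$. This proves (3.2).

*Step 1: an inequality for two indices.* Put $S=I-\rho A$ and $c_i=1/r_i-1/\rho>0$. Then

$$b_i:=c_i(x_i-y_i)+\frac{Sx_i-y_i}{\rho}+\frac{e_i}{r_i}\in By_i.$$

For $\lambda=c_i+c_j+1/\rho$, we have

$$\lambda(y_i-y_j)+b_i-b_j=c_i(x_i-y_j)+c_j(y_i-x_j)+\frac{Sx_i-Sx_j}{\rho}+\frac{e_i}{r_i}-\frac{e_j}{r_j}.$$

Since $B$ is accretive and $\lambda\ge\max\{1/r_i,1/r_j\}$, it follows that

$$\|y_i-y_j\|\le\frac{c_i}{\lambda}\|x_i-y_j\|+\frac{c_j}{\lambda}\|y_i-x_j\|+\frac1{\rho\lambda}\|x_i-x_j\|+\|e_i\|+\|e_j\|. \tag{3.4}$$

*Step 2: a Markov chain.* Order the formal symbols as $x_0\prec y_0\prec x_1\prec y_1\prec\cdots$. The states of the chain are the pairs $(u,v)$ with $v\prec u$, together with an absorbing state $\partial$. The moves are as follows.

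(a) If $u=x_i$, replace $u$ by $x_{i-1}$ or $y_{i-1}$, with probabilities $\alpha_{i-1}$ and $1-\alpha_{i-1}$.

(b) If $(u,v)=(y_i,x_j)$, replace $v$ by $x_{j-1}$ or $y_{j-1}$, with probabilities $\alpha_{j-1}$ and $1-\alpha_{j-1}$.

(c) If $(u,v)=(y_i,y_j)$, move to $(x_i,y_j)$, $(y_i,x_j)$ or $(x_i,x_j)$, with the three weights in (3.4).

If a move makes the symbols equal, the chain goes to $\partial$. If it reverses their order, we interchange them. Neither event can occur in (b) or (c).

Start at $(y_n,x_n)$ and make at most $k$ moves. Each index falls by at most one per move, so all these moves are defined. Assign the distance $\|u-v\|$ to $(u,v)$ and the distance $0$ to $\partial$. By (1.2) and (3.4), the distance before a move is at most the expected distance after it plus $2\max_{n-k\le i\le n}\|e_i\|$.

*Step 3: the probability of absorption.* Define

$$\tau(x_0)=0,\qquad\tau(y_i)=\tau(x_i)+r_i,\qquad\tau(x_{i+1})=\tau(x_i)+(1-\alpha_i)r_i,$$

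and put

$$\Theta(u,v)=\tau(u)-\tau(v)+\frac{2\overline r}{\beta},\qquad\Theta(\partial)=0.$$

Since $\tau(u)-\tau(v)\ge-\overline r$, we have $\Theta\ge0$. A move increases $\Theta$ by at most $2\overline r$.

Before any absorption or interchange, each move preserves the mean of $\tau(u)-\tau(v)$. For (a) and (b), this follows from the definition of $\tau$. For (c), it follows from

$$-c_ir_i+c_jr_j+(r_j-r_i)/\rho=0.$$

Absorption only lowers $\Theta$. An interchange occurs only from a state $(x_{i+1},y_i)$. There the expected new value of $\Theta$ is

$$\alpha_i\Big(r_i+\frac{2\overline r}{\beta}\Big)\le-\alpha_ir_i+\frac{2\overline r}{\beta}=\Theta(x_{i+1},y_i).$$

Thus $\Theta$ is a nonnegative supermartingale, with initial value $\Theta_0\le3\overline r/\beta$. In move (c), its conditional variance is at least

$$\frac{c_ir_i^2}{\lambda}\ge\sigma^2:=\frac{\underline r^{\,2}}2\Big(1-\frac{\overline r}{\rho}\Big).$$

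We may assume $\Theta_0<\sqrt k$, since otherwise (3.1) holds for any $M\ge3\overline r/\beta$. Let $\nu$ be the first time at which the chain is absorbed, or $\Theta\ge\sqrt k$, or $k$ moves have been made. Up to time $\nu$, we have $\Theta\le L:=\sqrt k+2\overline r$.

Let $\ell$ be the number of $x$-symbols in the state, with $\ell(\partial)=0$, and set

$$\Phi=\frac{\ell}{\beta}+\frac{3}{\beta\sigma^2}\,\Theta(2L-\Theta).$$

The function $t(2L-t)$ is increasing and concave on $[0,L]$. In moves (a) and (b), the second term of $\Phi$ therefore does not increase in mean, while the first decreases in mean by at least $1$. In move (c), the first term increases by at most $2/\beta$, while the second decreases in mean by at least $3/\beta$. Hence

$$\mathbb E\nu\le\Phi_0\le\frac1\beta+\frac{6L\Theta_0}{\beta\sigma^2}.$$

By Markov's inequality, the probability that the state at time $\nu$ is not $\partial$ is at most

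$$\mathbb P(\Theta_\nu\ge\sqrt k)+\mathbb P(\nu=k)\le\frac{\Theta_0}{\sqrt k}+\frac{\Phi_0}{k}\le\frac M{\sqrt k}.$$

All distances are at most $d$, so Step 2 gives (3.1). If $e_n\to0$, let first $n\to\infty$ and then $k\to\infty$. If all $e_n=0$, take $k=n$. □

**Remark.** The order $n^{-1/2}$ in (3.1) is optimal. In the Euclidean plane, take $A=0$, $r_i=1$, $\alpha_i=0$, $e_i=0$ and $\|x_0\|=1$. If $B$ is $n^{-1/2}$ times a rotation through $\pi/2$, then

$$\|x_n-y_n\|=n^{-1/2}(1+1/n)^{-(n+1)/2}\ge\tfrac12n^{-1/2}.$$

Also, the forward step cannot be replaced by a second resolvent. The norm-one projections $(s,t)\mapsto(s,s)$ and $(s,t)\mapsto(-t,t)$ on $\ell_\infty^2$ are resolvents of m-accretive operators, and their composition has orbits of period two.

**Theorem 3.2.** *Assume (H), $(A+B)^{-1}(0)\neq\emptyset$ and $\sum\|e_n\|<\infty$. Let $\{x_n\}$ be generated by (1.2).*

1. *If $J_{\underline r}$ maps bounded sets to relatively compact sets, then $\{x_n\}$ converges strongly to a zero of $A+B$. This applies, in particular, to every finite-dimensional normed space.*
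2. *If $E$ is reflexive, then $\{x_n\}$ $\Delta$-converges to a zero of $A+B$. If $E$ also satisfies Opial's condition, it converges weakly to that zero.*

*Proof.* Put $Z=(A+B)^{-1}(0)$. For $p\in Z$, both $\|y_n-p\|$ and $\|x_{n+1}-p\|$ are at most $\|x_n-p\|+\|e_n\|$. Thus the sequences are bounded, and $d(p)=\lim\|x_n-p\|$ exists.

Let $T=J_{\underline r}(I-\underline rA)$. With $v_n$ as in (3.3), we have $y_n=J_{\underline r}(y_n-\underline rAy_n+\underline rv_n)$. Theorem 3.1 therefore gives $y_n-Ty_n\to0$ and $x_n-Tx_n\to0$.

In case (1), a subsequence of $\{x_n\}$ converges to some $p\in Z$. Then $d(p)=0$, as required.

In case (2), take any subsequence and put $\phi(y)=\limsup_k\|x_{n_k}-y\|$. Its minimizers over $C$ form a nonempty bounded closed convex set. This set is $T$-invariant because $\phi(Ty)\le\phi(y)$. By Lemma 2.3, it meets $Z$. Consequently $d$ attains its minimum on $Z$, say at $p$, and $\min_C\phi=d(p)$ for every subsequence. It follows that

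$$\lim_{n\to\infty}\|x_n-p\|\le\liminf_{n\to\infty}\|x_n-y\|,\quad\forall y\in C.$$

This is $\Delta$-convergence. Under Opial's condition, the same inequality excludes every weak cluster point other than $p$. □

We now turn to weak divergence. Let $H$ be a Hilbert space with norm $|\cdot|$ and an orthonormal sequence $\{u_k\}_{k\ge1}$. Let $0<\delta\le1/4$. Below, $O(\delta)$ denotes a quantity bounded by an absolute constant times $\delta$. Put

$$w_k=\delta^{k(k+1)},\qquad\Lambda x=\sum_kw_k(x,u_k)u_k,\qquad W_k=I-P_k,$$

where $P_k$ is the metric projection onto the ball with center $-u_k$ and radius $\sqrt2$. Set $\theta_1=0$ and $\theta_{k+1}=\theta_k+\pi/(2w_k)$. Define a path by

$$x(t)=\cos\big(w_k(t-\theta_k)\big)u_k+\sin\big(w_k(t-\theta_k)\big)u_{k+1},\quad\theta_k\le t\le\theta_{k+1}.$$

**Lemma 3.3.** *There is a monotone mapping $V:H\to H$ with $V0=0$ that has the following properties. For $x,x'\in H$, $\xi=x-x'$ and $\Gamma=(Vx-Vx',\xi)$,*

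$$|Vx-Vx'|^2+|\Lambda\xi|^2+\sum_kw_k^2(W_kx-W_kx',\xi)\le O(\delta)\Gamma. \tag{3.5}$$

*Along the path $x(\cdot)$,*

$$\int_0^\infty|\dot x(t)+Vx(t)|\,dt+\operatorname{Var}\big(Vx(\cdot)\big)=O(\delta). \tag{3.6}$$

*Proof.* On $\mathbb R^2$, let $R(\zeta_1,\zeta_2)=(\zeta_2,-\zeta_1)$. Let $Q$ be the sum of $R$ and the normal cone operator of $\{\zeta_1\ge0\}$. It is maximal monotone. By Lemma 2.4, $Q_\mu$ vanishes on $\{0\}\times[0,\infty)$, and $|Q_\mu\zeta|\le|\zeta|$ when $\zeta_1\ge0$.

Let $\zeta=(\cos\varphi,\sin\varphi)$ with $0\le\varphi\le\pi/2-\mu$. The vector $(I+\mu R)^{-1}\zeta=(\zeta-\mu R\zeta)/(1+\mu^2)$ has nonnegative first coordinate. Therefore

$$Q_\mu\zeta=\frac{R\zeta+\mu\zeta}{1+\mu^2},\qquad|Q_\mu\zeta-R\zeta|\le\mu. \tag{3.7}$$

Identify the span of $u_k,u_{k+1}$ with $\mathbb R^2$. Let $V_k$ be the orthogonal projection onto this plane followed by $w_kQ_{\delta^k}$. Define

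$$V=\sum_kV_k+\delta^{-1}\sum_kw_k^2W_k+\delta^{-1}\Lambda^2.$$

Each summand $F$ vanishes at $0$ and satisfies $|Fx-Fx'|^2\le L_F(Fx-Fx',\xi)$. For the three kinds of summands, we may take $L_F$ to be $w_k/\delta^k$, $w_k^2/\delta$ and $\delta^3$, respectively. These constants have sum $O(\delta)$. Hence the series converge, and the Cauchy–Schwarz inequality gives $|Vx-Vx'|^2\le O(\delta)\Gamma$. The other terms in (3.5) have sum at most $\delta\Gamma$, since every summand is monotone.

On the $k$th arc of the path, only the summands involving $V_k,V_{k+1},W_k,W_{k+1}$ and $\Lambda^2$ can be nonzero. Using (3.7) except on the last angle $\delta^k$, we obtain

$$\int_{\theta_k}^{\theta_{k+1}}|\dot x+V_kx|\,dt\le\Big(\frac\pi2+2\Big)\delta^k.$$

The other summands have total norm at most $w_{k+1}+3w_k^2/\delta$ on this arc, so they contribute $O(\delta^k)$ to the integral. Finally, the restriction of $V$ to this arc is $O(\delta^k)$-Lipschitz, and the arc has length $\pi/2$. Summing over $k$ proves (3.6). □

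For small $\delta$, (3.5) shows that $V$ is a strict contraction and that $I-hV$ is nonexpansive for $0\le h\le2$. In particular, $I-V$ is bijective. If $x_{n+1}=x_n-h_nVx_n$ with $h_n\in[0,2]$, then Lemma 2.5 gives

$$|x_n-x(t)|\le|x_0-u_1|+O(\delta),\quad t_n\le t\le t_{n+1}. \tag{3.8}$$

**Theorem 3.4.** *Let $0<c\le1/8$, and let $|\cdot|$ be the Hilbert norm of $E=\ell_2\times\mathbb R$. There are a 2-uniformly smooth, locally uniformly convex norm on $E$ with*

$$(1+c)^{-1}|z|\le\|z\|\le(1+c)|z|, \tag{3.9}$$

*and a nonempty open set $U\subset E$, such that the following hold for (1.2) with $e_n=0$ and any starting point in $U$.*

1. *There are a closed convex set $C\supset U$, a 1-inverse strongly accretive $A:C\to E$ and an m-accretive $B$, with $D(B)=C$ and $0\in(A+B)0$, such that the iterates fail to converge weakly whenever*
$$0<r_n\le2/K_2,\qquad0\le\alpha_n\le1,\qquad\sum(1-\alpha_n)r_n=\infty.$$
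2. *There is an m-accretive $B$ with exactly one zero such that, for $C=E$, $A=0$, $r_n=1$ and any $\alpha_n\ge0$ with $\sup\alpha_n<1$, the iterates fail to converge weakly and none of their weak cluster points is a zero.*

*Proof.* Let $\{u_k\}$ be the standard basis of $H=\ell_2$. Throughout, $\delta$ is sufficiently small in terms of $c$.

*Step 1: the norm.* Put

$$G(x,s)=|x|^2+s^2|\Lambda x|^2+(|s|-c)_+^2.$$

On the strip $|s|\le2$, the second derivative of the first two terms in the direction $(\xi,\sigma)$ is

$$2|\xi|^2+2\sigma^2|\Lambda x|^2+8s\sigma(\Lambda x,\Lambda\xi)+2s^2|\Lambda\xi|^2\ge|\xi|^2+\sigma^2|\Lambda x|^2. \tag{3.10}$$

Here we used $8|s\sigma(\Lambda x,\Lambda\xi)|\le\sigma^2|\Lambda x|^2+16s^2|\Lambda\xi|^2$ and $\|\Lambda\|=\delta^2\le1/8$. Thus $\{G\le1\}$ is convex, and it is the unit ball of a norm $\|\cdot\|$.

If $G(z)=1$, then $|z|\le1+c$ and $1\le(1+4\delta^4)|z|^2$. This gives (3.9). Clearly also $|x|\le\|(x,s)\|$.

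Suppose that $z_n=(x_n,s_n)$ and $z=(x,s)$ are unit vectors with $\|z_n+z\|\to2$. Then $G((z_n+z)/2)\to1$, so (3.10) gives $x_n\to x$. If $s'$ is a cluster value of $\{s_n\}$, then $G(x,\cdot)=1$ between $s$ and $s'$. The function $G(x,\cdot)$ is strictly convex for $x\ne0$, and $G(0,\cdot)$ equals $1$ at only two points. Hence $s'=s$, and the norm is locally uniformly convex.

Let $\Delta=(\xi,\sigma)\ne0$, $N=\|\Delta\|$ and $\hat\sigma=\sigma/N$. Normalizing the gradient of $G$ at $\Delta/N$ gives

$$m\,\mathfrak J_2(\Delta)=\Big(\xi+\hat\sigma^2\Lambda^2\xi,\ \operatorname{sgn}(\sigma)(|\sigma|-cN)_++\frac{\hat\sigma|\Lambda\xi|^2}{N}\Big), \tag{3.11}$$

where

$$m=1+\hat\sigma^2|\Lambda\xi|^2/N^2+c(|\hat\sigma|-c)_+\in[1,2].$$

So $\mathfrak J_2$ is Lipschitz on the unit sphere and, by homogeneity, on $E$. By Lemma 2.1, $E$ is 2-uniformly smooth.

Suppose that $(v,\omega)\in E$ satisfies $|\omega|\le2N$, and that $\omega\sigma\ge0$ if $|\sigma|>cN$. Then (3.11) and $|\hat\sigma|\le2$ give

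$$m\langle(v,\omega),\mathfrak J_2(\Delta)\rangle\ge(v,\xi)+|\omega|(|\sigma|-cN)_+-4|v||\Lambda\xi|-4|\Lambda\xi|^2. \tag{3.12}$$

*Step 2: the operators in (1).* Put $\eta=c/16$ and $C=H\times[-\eta,\eta]$. On $C$, define

$$\phi_k(x,s)=\Big((-1)^ks+\eta-\frac c2|x-u_k|\Big)_+,\qquad\psi=32\sum_k(-1)^kw_k\phi_k,$$

and let $A(x,s)=(Vx,\psi(x,s))$. We have $0\le\phi_k\le2\eta$, and $\phi_k$ vanishes unless $|x-u_k|<1/4$. In particular, at most one $\phi_k$ is nonzero at each point, and $A0=0$.

Take distinct $z=(x,s)$ and $z'=(x',s')$ in $C$. Write $\Delta=z-z'=(\xi,\sigma)$, $N=\|\Delta\|$ and $\omega=\psi(z)-\psi(z')$, and let $\Gamma$ be as in Lemma 3.3. Since $|\phi_k(z)-\phi_k(z')|\le2N$, we have $|\omega|\le O(\delta)N$.

If $|\sigma|>cN$, then $|\sigma|>c|\xi|$. In that case $\sigma(-1)^k(\phi_k(z)-\phi_k(z'))\ge0$ for every $k$, so $\omega\sigma\ge0$. Thus (3.12) applies, and (3.5) yields

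$$m\langle Az-Az',\mathfrak J_2(\Delta)\rangle\ge\frac\Gamma2+|\omega|(|\sigma|-cN)_+. \tag{3.13}$$

We claim that $\omega^2$ is at most $O(\delta)$ times the right-hand side.

If $|\sigma|>|\xi|$, then $N\le2|\sigma|$, so $|\sigma|-cN\ge N/4$. The claim follows from $|\omega|\le O(\delta)N$.

If $|\sigma|\le|\xi|$, put $l=\min\{|\xi|,1/4\}$. Then $|\phi_k(z)-\phi_k(z')|\le2l$. When this difference is nonzero, one of $x,x'$ lies within $1/4$ of $u_k$. A piece of $[x,x']$ of length $l$ then lies in the ball $|y-u_k|\le1/2$. On this ball,

$$W_ky=\Big(1-\frac{\sqrt2}{|y+u_k|}\Big)(y+u_k),$$

and the derivative of $W_k$ is at least $(1-2\sqrt2/3)I\ge I/20$. Since $W_k$ is monotone along the rest of the segment,

$$|\phi_k(z)-\phi_k(z')|^2\le4l^2\le80(W_kx-W_kx',\xi).$$

At most two indices contribute to $\omega$. Hence (3.5) gives $\omega^2\le O(\delta)\Gamma$, which proves the claim.

Combining the claim with (3.5), (3.9) and (3.13), we obtain

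$$\|Az-Az'\|^2\le O(\delta)\langle Az-Az',\mathfrak J_2(z-z')\rangle.$$

Thus $A$ is 1-inverse strongly accretive. By (2.2), $I-hA$ is nonexpansive for $0\le h\le2/K_2$. Since $0\le\phi_k\le(-1)^ks+\eta$ and $64w_k\le1$, we also have

$$(I-hA)C\subset C,\quad0\le h\le2. \tag{3.14}$$

Let $B(x,s)=\{0\}\times N_{[-\eta,\eta]}(s)$, where $N_{[-\eta,\eta]}$ is the normal cone operator of the interval. By (3.11), $B$ is accretive. Its resolvents truncate $s$ to $[-\eta,\eta]$, so $B$ is m-accretive. By (3.14), algorithm (1.2) becomes

$$z_{n+1}=z_n-h_nAz_n,\qquad h_n=(1-\alpha_n)r_n. \tag{3.15}$$

*Step 3: oscillation.* Let $s(t)$ solve $\dot s=-\psi(x(t),s)$ with $s(0)=0$. The solution stays in $[-\eta,\eta]$, because $\psi$ is Lipschitz and $\psi(x,-\eta)\le0\le\psi(x,\eta)$. Put $\gamma(t)=(x(t),s(t))$.

The function $\phi_k\circ\gamma$ vanishes outside the time interval on which $|x(t)-u_k|<1/4$. On that interval $s$ is monotone, and the path $x(\cdot)$ has length at most $\pi$. So $\operatorname{Var}(\phi_k\circ\gamma)$ is bounded by an absolute constant. Together with (3.6), this gives

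$$\int_0^\infty\|\dot\gamma+A\gamma\|+\operatorname{Var}(A\circ\gamma)+\sup\|\dot\gamma\|=O(\delta). \tag{3.16}$$

Put $\theta_k'=\theta_k+1/(16w_k)$. On $[\theta_k,\theta_k']$ we have $|x(t)-u_k|\le1/16$. Hence the function $\chi=(-1)^ks+\eta/2$ satisfies $\dot\chi\le-32w_k\chi$ there. It follows that $\chi(\theta_k')\le\frac32\eta e^{-2}<\eta/4$, that is,

$$(-1)^ks(\theta_k')<-\eta/4.$$

Let $U$ be the open ball with center $(u_1,0)$ and radius $\eta/16$. Let $z_0\in U$ and write $z_n=(x_n,s_n)$. Since $\sum h_n=\infty$, there are $n_k\to\infty$ with $\theta_k'\in[t_{n_k},t_{n_k+1}]$. Lemma 2.5 and (3.16) give

$$|s_{n_k}-s(\theta_k')|\le(1+c)\big(\eta/16+O(\delta)\big)\le\eta/8.$$

Thus $(-1)^ks_{n_k}<-\eta/8$ for every $k$. The real sequence $\{s_n\}$ diverges, which proves (1).

*Step 4: proof of (2).* Let $P$ be the orthogonal projection onto the even coordinates of $H$. The function $g(y)=\frac c4(|y|+|Py|)$ is $c/2$-Lipschitz. Define $B:E\to E$ by

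$$B(y,s)=(Vx,\ s-g(y)),\quad\text{where }y=x-Vx.$$

Take two points with difference $\Delta=(\zeta,\sigma)\ne0$, and let $(v,\omega)$ be the difference of their images. In the notation of Lemma 3.3, $\zeta=\xi-v$. Also $|\omega-\sigma|\le\frac c2|\zeta|$, so (3.12) applies. By (3.5),

$$(v,\zeta)=\Gamma-|v|^2,\qquad|v|^2+|\Lambda\zeta|^2\le O(\delta)\Gamma.$$

The right-hand side of (3.12) is therefore at least $(1-O(\delta))\Gamma\ge0$. So $B$ is accretive. It is m-accretive, with

$$J_1(x,s)=\Big(x-Vx,\ \frac{s+g(x-Vx)}2\Big).$$

By (3.5), $Vx=0$ implies $\Lambda x=0$. Hence $0$ is the only zero of $B$.

The iterates $z_n=(x_n,s_n)$ satisfy $x_{n+1}=x_n-(1-\alpha_n)Vx_n$. By (3.8), $|x_n|\ge7/8$ for all $n$, and $|x_{n_k}-u_k|\le1/8$ for suitable $n_k\to\infty$. Theorem 3.1 gives $z_n-J_1z_n\to0$, and so $s_n-g(x_n)\to0$.

Now $g(u_k)$ alternates between $c/4$ and $c/2$, while $|g(x_{n_k})-g(u_k)|\le c/16$. Thus $\{s_n\}$ diverges. Finally, $\liminf s_n\ge7c/32$, so $0$ is not a weak cluster point. □

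The same Hilbert space trajectory gives counterexamples in Bochner spaces.

**Theorem 3.5.** *Let $X$ be a Banach space that is not strictly convex. There are an m-accretive operator $B$ on $L_2([0,1];X)$ with $0\in B0$ and a starting point such that (1.2), with $A=0$, $r_n=1$, $\alpha_n=1/2$ and $e_n=0$, does not converge weakly.*

*Proof.* Choose $a,b\in X$ with $b\ne0$ and $\|a\|=\|a\pm b\|=1$. Let $f$ be a unit functional with $f(a)=1$. Then $f(b)=0$, and

$$\|ta+sb\|=|t|,\qquad tf\in\mathfrak J_2(ta+sb),\quad\text{whenever }|s|\le|t|. \tag{3.17}$$

Take $H=L_2[0,1]$. For even $k$, let $u_k$ be the $k$th Rademacher function. For odd $k$, let $u_k$ be that function multiplied by $2^{(k-1)/2}\mathbf 1_{[0,2^{1-k})}$. This sequence is orthonormal. The integral of the positive part $u_k^+$ equals $1/2$ for even $k$ and tends to $0$ along odd $k$.

With $V$ from Lemma 3.3 and $\delta$ small, define

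$$B(ya+y^+b)=(Vx)a+L_2([0,1];\ker f),\quad y=x-Vx,\ x\in H.$$

By (3.17), $(y-y')f$ is a duality functional for the difference of two points of $D(B)$. Its value on the difference of their images is

$$(Vx-Vx',y-y')=\Gamma-|Vx-Vx'|^2\ge0.$$

So $B$ is accretive. It is m-accretive, with $J_1z=ya+y^+b$, where $x=f\circ z$ and $y=x-Vx$.

Start at $z_0=u_1a$ and put $x_n=f\circ z_n$. Then $x_{n+1}=x_n-\frac12Vx_n$. By (3.8), $|x_{n_k}-u_k|\le1/8$ for suitable $n_k\to\infty$. Hence $\int x_n^+$ does not converge.

Choose $g\in X^*$ with $g(a)=0$ and $g(b)=1$. Theorem 3.1 gives $z_n-J_1z_n\to0$, so $\int g\circ z_n-\int x_n^+\to0$. Thus $\{z_n\}$ does not converge weakly. □

**Corollary 3.6.** *A $q$-uniformly smooth space $X$ is uniformly convex if and only if every Banach space finitely representable in $L_2([0,1];X)$ has the weak convergence property. If $X$ is also finite-dimensional, then $L_2([0,1];X)$ has this property if and only if $X$ is strictly convex.*

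*Proof.* Uniform convexity and $q$-uniform smoothness each pass from $X$ to $L_2(X)$ [16, Theorem 1.e.9], and then to finitely representable spaces. If $X$ is uniformly convex, Lemma 2.2 therefore applies to all these spaces.

Otherwise, an ultrapower of $X$ contains a two-dimensional subspace $F$ that is not strictly convex. Since $F$ embeds almost isometrically in $X$, the space $L_2(F)$ is finitely representable in $L_2(X)$. It lacks the weak convergence property by Theorem 3.5, because $A=0$ is $\alpha$-inverse strongly accretive for every $\alpha$.

For the last assertion, use Theorem 3.5 and the equivalence of strict and uniform convexity in finite dimensions. □

## 4. Applications

We now consider the fixed point problem for a strict pseudocontraction. Its defining inequality can take the place of uniform convexity in the classical proof of Browder's demiclosedness principle [6, 11].

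**Theorem 4.1.** *Let $C$ be a closed convex subset of any Banach space, and let $T:C\to C$ be $\kappa$-strictly pseudocontractive. If $\{x_n\}\subset C$, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

*Proof.* Put $A=I-T$. By (2.1), $A$ is Lipschitz.

We first show that (2.1) holds for every $j\in\mathfrak J_q(u-v)$, where $u,v\in C$. For $0<t<1$, the points $u_t=u-tAu$ and $v_t=v-tAv$ lie in $C$. Choose $j_t\in\mathfrak J_q(u_t-v_t)$ as in (2.1). Monotonicity of $\mathfrak J_q$ gives $\langle Au-Av,j_t\rangle\le\langle Au-Av,j\rangle$. Since the $j_t$ are bounded,

$$\kappa\|Au_t-Av_t\|^q\le\langle Au-Av,j\rangle+o(1).$$

Letting $t\to0$ proves the assertion.

Let $d$ be the diameter of $\operatorname{conv}\{x_n\}$. Take distinct $u,v$ in this set, a point $z$ strictly between them, and a unit functional $f$ with $f(v-u)=\|v-u\|$. Positive multiples of $f$ belong to $\mathfrak J_q(z-u)$ and to $\mathfrak J_q(v-z)$. Hence $f(Az-Au)\ge0$, $f(Av-Az)\ge0$, and

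$$\kappa\|Az-Au\|^q\le d^{q-1}f(Az-Au)\le d^{q-1}\|Av-Au\|. \tag{4.1}$$

Given $\varepsilon_0>0$, choose positive numbers $\varepsilon_k$ successively so that

$$\varepsilon_k+\big(2d^{q-1}\varepsilon_k/\kappa\big)^{1/q}\le\varepsilon_{k-1},\quad k\ge1.$$

Choose a subsequence with $\|Ax_{n_k}\|\le\varepsilon_k$. By (4.1) and downward induction on $k$, every $z\in\operatorname{conv}\{x_{n_k},\dots,x_{n_l}\}$ satisfies $\|Az\|\le\varepsilon_{k-1}$. Mazur's theorem and continuity give $\|Ax\|\le\varepsilon_0$. Since $\varepsilon_0$ is arbitrary, $Ax=0$. □

**Theorem 4.2.** *Let $E$ be $q$-uniformly smooth, let $C\subset E$ be closed and convex, and let $T:C\to C$ be a $\kappa$-strictly pseudocontractive mapping with a fixed point. Consider*

$$x_{n+1}=(1-h_n)x_n+h_nTx_n,\qquad x_0\in C,\quad 0<h_n\le1. \tag{4.2}$$

1. *If $0<\inf h_n\le\sup h_n<(q\kappa/K_q)^{1/(q-1)}$, then every weak cluster point of $\{x_n\}$ is a fixed point. If, in addition, the fixed point is unique, then $\{x_n\}$ converges weakly to it.*
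2. *The uniqueness assumption cannot be omitted. In the space of Theorem 3.4, one can choose $C$ and $T$ so that (4.2) fails to converge weakly for every $x_0\in U$ and every choice of $h_n\le\min\{1,2/K_2\}$ with $\sum h_n=\infty$.*

*Proof.* For a fixed point $p$, (2.2) gives

$$\|x_{n+1}-p\|^q\le\|x_n-p\|^q-h_n(q\kappa-K_qh_n^{q-1})\|x_n-Tx_n\|^q.$$

Under the assumptions of (1), $\{x_n\}$ is therefore bounded and $x_n-Tx_n\to0$. Theorem 4.1 and reflexivity prove (1).

For (2), take $C$ and $A$ from Theorem 3.4(1) and put $T=I-A$. By (3.14), $T$ maps $C$ into itself. It fixes $0$ and is $\kappa$-strictly pseudocontractive for every $\kappa\in(0,1)$. Iteration (4.2) is then (3.15), which does not converge weakly. □
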